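# On Recovering Mixtures of Sparse Sources With Arbitrary Supports and Random Amplitudes From Few Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The multiple measurement vector (MMV) problem with dependency asks for $X=SA$ given $Y=\Phi X$. The $L$ linearly independent columns of $S$ are $r$-sparse, and the invertible mixing matrix $A$ is unknown. Existing exact recovery guarantees for this model need at least as many measurements as $X$ has nonzero rows, which can be $Lr$. This paper goes below that number for a fixed $X$ and noiseless Gaussian measurements, with no restriction on how the supports overlap. Fix $\delta>0$ and ignore logarithmic factors. If the nonzero entries are independent, with bounded densities and exponential tails, a greedy algorithm recovers $X$ exactly, in polynomial time and with high probability, from $L^{\delta}(r\sqrt L+L^2)$ measurements. This follows from a deterministic condition on $S$. If the entries are also centered and bounded away from zero and infinity, $(rL)^{\delta}r\sqrt L+L$ measurements suffice. For arbitrary entries of polynomial dynamic range and any $d\le\min\{L,r\}$, $Lr/d$ measurements suffice in time $\exp(d\operatorname{polylog}N)$, where $N$ is the signal length.

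**INDEX TERMS** Multiple measurement vectors, blind source separation, overlapping supports, greedy recovery, leverage scores.

## I. INTRODUCTION

In biomedical sensing and array processing, several sensors often record different mixtures of the same sparse signals. Compressing every channel with one dictionary $\Phi\in\mathbb R^{M\times N}$ gives the MMV problem $Y=\Phi X$. Fouladi et al. [1], [2] described the dependency between the channels by

$$Y=\Phi X,\qquad X=SA, \tag{1}$$

where $A\in\mathbb R^{L\times L}$ is invertible and column $s_i$ of $S\in\mathbb R^{N\times L}$ has a support $B_i$ of size at most $r$. The nonzero rows of $X$ form the joint support $B=\bigcup_iB_i$, which can have $Lr$ elements. The question is whether the sparsity of the individual sources can be exploited when $A$ is unknown.

### A. BASIS PURSUIT APPROACH

For known $A$, the problem splits into $L$ single-vector problems, and the null space property of order $r$ suffices [1, Theorem 2], [3]. For unknown $A$, the main guarantee of Fouladi and Balasingham [1, Theorem 3] recovers $X$ by a nonconvex $\ell_1$ program under the null space property of order $|B|$. This forces $M\ge2|B|$, and it is also the condition for mixed-norm minimization, which ignores the mixing structure [4]. Their Theorem 4 relaxes the condition but presupposes an accurate estimate of $A$.

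Linear programs can find sparse vectors in a fully observed subspace under random models [5], [6]. Awasthi and Vijayaraghavan [7] study dictionary learning with arbitrary supports and random values. These works use uncompressed data.

### B. GREEDY APPROACH

The greedy guarantee in [1, Theorem 6] also concerns the joint support and needs $M\ge|B|$. So do the rank-aware methods in [8], [9].

Second-order methods go below this level for related tasks. Ramesh et al. [10] find the support, but not the values, from about $|B|/\sqrt L$ measurements per vector, using independent dictionaries. Dasarathy et al. [11] obtain a square-root saving for two-sided sketches of a sparse matrix, without an unknown mixing matrix. We know of no published polynomial-time guarantee for (1) with arbitrary unknown $A$ and $M<|B|$.

### C. CONTRIBUTION

We propose one algorithm, seeded leverage pursuit (SLP), and prove three guarantees for Gaussian $\Phi$. Each allows every invertible $A$ and every support pattern for which $S$ has full column rank.

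- Theorem 1 assumes a deterministic separation condition. For independent amplitudes with bounded densities and exponential tails, it gives polynomial time at nearly $r\sqrt L+L^2$ measurements.
- Theorem 2 replaces $L^2$ by $L$ when the amplitudes are also centered and of comparable magnitudes.
- Theorem 3 assumes only a bound on the dynamic range and trades running time for measurements.

Starting from one row of the data follows [5], [6], and projecting out selected columns follows [8]. Down-weighting rows of large leverage appears in [12]. Enumerating small subsets to save samples is used for sparse PCA in [13]. The new steps are a weighting that controls leverage while the support grows, and two arguments showing that overlapping sources cannot hide a source by cancellation.

Section II states the model and Section III the algorithm. Section IV gives the guarantees, and Section V compares them with earlier ones.

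*Notations:*

- $x(k)$ is entry $k$ of $x$, and $x|_T$ is $x$ with the entries outside $T$ set to zero.
- $x^j\in\mathbb R^L$ is the transposed $j$th row of $X$, and $e_i$ is a standard basis vector.
- $V$ is the column space of $X$, and $U_i$ is the span of the sources other than $s_i$.
- Logarithms are to base 2, and $C,C_0$ are sufficiently large absolute constants.
- Running time counts real arithmetic operations.

## II. PROBLEM FORMULATION

Throughout, $S$ has rank $L$, almost surely if it is random. The entries of $\Phi$ are independent standard Gaussians, independent of $(S,A)$. If $M\ge N$ then $X=\Phi^+Y$, so we assume $M<N$. The *dynamic range* of $S$ is at most $\kappa$ if $|s_i(k)|\ge\|s_i\|_\infty/\kappa$ for all $i$ and $k\in B_i$.

*Remark 1:* The target is $X$, as in [1, Remark 2]. The factors need not be identifiable: if $B_1=B_2$, all combinations of $s_1$ and $s_2$ are $r$-sparse.

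*Remark 2:* Our guarantees hold for each fixed $X$, whereas [1, Theorem 3] is uniform. This change is necessary. If $L\le M<(L+1)r$, then $\Phi$ almost surely has a null vector with exactly $M+1$ nonzero entries. Split it into $r$-sparse vectors $s_0,\dots,s_L$ with disjoint nonempty supports. The matrices $[s_1,\dots,s_L]$ and $[s_0,s_2,\dots,s_L]$ span different spaces with the same image under $\Phi$, so two different solutions give the same $Y$.

The following condition says that the other sources cannot imitate $s_i$ closely on much of its support.

*Definition 1:* For $\gamma,h\ge1$, the matrix $S$ is $(\gamma,h)$-separated if, for every $i$, $u\in U_i$ and $\varepsilon>0$,

$$\big|\{k\in B_i:|s_i(k)-u(k)|\le\varepsilon\|s_i\|_\infty\}\big|\le\max\{h,\gamma r\varepsilon\}. \tag{2}$$

Let $\Delta=\max_i|\{i':B_{i'}\cap B_i\ne\emptyset\}|$, so that $\Delta\le L$.

*Lemma 1:* Fix any supports and $K\ge1$. Suppose that the nonzero entries of $S$ are independent, and that each has density at most 1 and exceeds $K$ in magnitude with probability at most $N^{-4}$. With probability at least $1-5N^{-2}$, $S$ is $(24K,C\Delta\log N)$-separated and has dynamic range at most $KN^4$.

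*Proof:* Appendix A. □

Unit-variance Gaussian amplitudes, and the Laplace amplitudes simulated in [1], allow $K=3\log N$. The means may be nonzero. For example, take any sparse matrix with entries in $[-1,1]$ and add independent centered uniform noise of width $\sigma\le1$ on its support. After rescaling, the lemma applies with $K=2/\sigma$.

## III. ALGORITHM

SLP builds a list of small index sets, aiming to have every $B_i$ inside one of them. It never solves a linear system on the whole joint support.

Its parameters are $\beta\ge4$ and integers $q\ge2L$, $J,n\ge1$ and $t_0,\dots,t_{J-1}\ge0$. Put

$$\tau=\frac Lq,\qquad m=\Big\lceil C_0q\Big(\log N+J+\sum_\ell t_\ell\Big)\Big\rceil. \tag{3}$$

It uses $2J+1$ disjoint blocks of $m$ rows of $(\Phi,Y)$, numbered $0,\dots,2J$.

For a block $(\Phi',Y')$ and a set $T$ with $|T|\le m/2$, let $P$ project onto the orthogonal complement of the columns of $\Phi'$ indexed by $T$. The *reduction* of the block by $T$ is

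$$\Psi=\frac{P\Phi'}{\sqrt{m-|T|}},\qquad Z=\frac{PY'}{\sqrt{m-|T|}}=\Psi X.$$

The columns of $\Psi$ indexed by $T$ vanish.

**TABLE 1. SLP: the seeded leverage pursuit algorithm.**

Start with $T_0=\emptyset$. For $\ell=0,\dots,J-1$, perform steps 1–4 on every branch.

1. Reduce block $2\ell$ by $T_\ell$ to obtain $(\Psi_\ell,Z_\ell)$. Set
$$G_\ell=\sum_{a=0}^{\ell}\beta^aZ_a^TZ_a,\qquad v_{\ell,j}=Z_\ell^T\Psi_\ell e_j,\qquad |v|_\ell=(v^TG_\ell^{-1}v)^{1/2}.$$
2. Set $H_\ell=\{j\notin T_\ell:\beta^\ell|v_{\ell,j}|_\ell^2>\tau\}$.
3. Branch over all lists of $t_\ell$ *probes*. A probe is a vector
$$c=G_\ell^{-1}\sum_{p=1}^n\pm\frac{v_{a_p,j_p}}{|v_{a_p,j_p}|_\ell},\qquad 0\le a_p\le\ell,\quad 1\le j_p\le N,$$
with $0/0=0$. The indices $j_p$ are its *seeds*.
4. Reduce block $2\ell+1$ by $T_\ell$ to obtain $(\Psi',Z')$. For each listed probe, select its first seed and the $q$ indices outside $T_\ell$ where $\Psi'^TZ'c$ is largest in magnitude. Let $T_{\ell+1}$ consist of $T_\ell$, $H_\ell$ and the selected indices. Discard the branch if $|T_{\ell+1}|>m/2$.
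5. After the last round, use block $2J$, denoted $(\Phi',Y')$, to compute for each surviving branch
$$\{x:\operatorname{Supp}(x)\subseteq T_J,\ \Phi'x\in\operatorname{range}(Y')\}.$$
6. Return the solution of $\Phi\hat X=Y$ whose columns lie in the sum of these spaces.

There are at most $(2JN)^{n\sum_\ell t_\ell}$ branches, each of polynomial cost.

The vector $v_{\ell,j}$ estimates $x^j$, so $H_\ell$ collects the rows of large leverage. Deleting these rows outright could give other rows very large leverage. The matrix $G_\ell$ prevents this by lowering their relative weight gradually.

*Remark 3:* Replacing $X$ by $XQ$, with $Q$ invertible, maps $G_\ell,v,c$ to $Q^TG_\ell Q,\ Q^Tv,\ Q^{-1}c$. The sets $T_\ell$ do not change. In analyzing them we may therefore take $X$ to be any basis of $V$.

## IV. RECOVERY GUARANTEE

### A. PROPERTIES OF A BRANCH

*Lemma 2:* Consider a branch whose probes in round $\ell$ are chosen as a function of $S$, $X$ and blocks $0,\dots,2\ell$. With probability at least $1-3N^{-4}$, it survives and satisfies, for $0\le a\le\ell<J$,

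$$\tfrac12\|x|_{T_\ell^c}\|_2^2\le\|\Psi_\ell x\|_2^2\le2\|x|_{T_\ell^c}\|_2^2\qquad(x\in V), \tag{4}$$

$$\|(Xc)|_{T_a^c}\|_2^2\le2\beta^{-a}c^TG_\ell c\qquad(c\in\mathbb R^L), \tag{5}$$

$$|v_{a,j}-x^j|_\ell\le\tfrac14\sqrt\tau\,\beta^{-a/2}\qquad(j\notin T_a), \tag{6}$$

$$|x^k|_\ell^2\le2\tau\beta^{-\ell}\qquad(k\notin T_{\ell+1}). \tag{7}$$

On the same event, every multiple $c$ of a probe used in round $\ell$ satisfies

$$|(Xc)(k)|\le\frac5{4\sqrt q}\|(Xc)|_{T_\ell^c}\|_2\qquad(k\notin T_{\ell+1}). \tag{8}$$

*Proof:* Appendix B. □

*Lemma 3:* Take $X=S$ and $s=s_i$. Then

$$G_\ell e_i=\sum_{a=0}^\ell\beta^a\sum_{j\notin T_a}s(j)v_{a,j}. \tag{9}$$

On the event of Lemma 2,

$$W_\ell:=\sum_{a=0}^\ell\beta^a\sum_{j\notin T_a}|s(j)|\,|v_{a,j}|_\ell\le2\|s\|_1+2\sqrt{\beta\tau}\sum_{a=1}^\ell\beta^{a/2}\|s|_{T_a^c}\|_1. \tag{10}$$

*Proof:* Equation (9) follows from $Z_ae_i=\Psi_as$. By (5), $G_\ell\succeq X^TX/2$, so $|x^j|_\ell\le\sqrt2$, and (6) gives $|v_{0,j}|_\ell\le2$. For $a\ge1$ and $j\notin T_a$, (7) gives $|x^j|_\ell\le|x^j|_{a-1}\le\sqrt{2\beta\tau}\,\beta^{-a/2}$. Hence $|v_{a,j}|_\ell\le2\sqrt{\beta\tau}\,\beta^{-a/2}$ by (6). □

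*Lemma 4:* Almost surely, if every $B_i$ lies in the final set of some surviving branch, SLP returns $X$.

*Proof:* Each final set $T$ is independent of block $2J$, and $\dim(V+\mathbb R^T)\le L+m/2\le m$. That block is therefore almost surely injective on each space $V+\mathbb R^T$, so step 5 computes $V\cap\mathbb R^T$. The sum of these spaces contains every $s_i$ and thus equals $V$, on which $\Phi$ is injective. □

### B. GUARANTEE FOR SEPARATED SOURCES

In each theorem, the parameters of SLP are set from the quantities in the statement, as specified in the proof.

**Theorem 1:** Let $S$ be $(\gamma,h)$-separated with dynamic range at most $\kappa$, and let $1\le t\le\log N$ be an integer. If

$$M\ge C\,L^{1/t}\big(\gamma t\,r\sqrt L+hL\big)\log^2(\kappa N), \tag{11}$$

then, for every invertible $A$, SLP returns $X$ in time $N^{O(t)}$ with probability at least $1-1/N$.

*Proof:* Appendix C. □

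**Corollary 1:** Let $S$ have arbitrary supports and amplitudes as in Lemma 1. The same conclusion holds with probability at least $1-2/N$ if

$$M\ge C\,L^{1/t}\big(Kt\,r\sqrt L+\Delta L\log N\big)\log^2N.$$

*Proof:* Since $K\le M<N$, Lemma 1 allows $\kappa=N^5$ in Theorem 1. □

A constant $t$ gives polynomial time. Taking $t$ of order $\log L$ makes $L^{1/t}$ a constant, at quasi-polynomial cost.

### C. GUARANTEE FOR AMPLITUDES BOUNDED AWAY FROM ZERO

The next result has no dependence on $\Delta$. Like [1, Theorem 4], it assumes a lower bound on the nonzero entries, but it needs no estimate of $A$.

**Theorem 2:** Fix any supports. Suppose that the nonzero entries of $S$ are independent and have mean zero, magnitude in $[1,K]$ and density at most $K$. Let $1\le t\le\log N$ be an integer. There is $C_K$, depending only on $K$, such that if

$$M\ge C_K\big((rL)^{1/t}r\sqrt L+L\log N\big)\log N, \tag{12}$$

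then, for every invertible $A$, SLP returns $X$ in time $N^{O(t)}$ with probability at least $1-1/(rL)-1/N$.

*Proof:* Appendix D. □

### D. GUARANTEE FOR ARBITRARY AMPLITUDES

**Theorem 3:** Let $S$ have dynamic range at most $\kappa$, and let $1\le d\le\min\{L,r\}$ be an integer. If

$$M\ge C\,\frac{Lr}{d}\log^2(\kappa N), \tag{13}$$

then, for every invertible $A$, SLP returns $X$ in time $\exp(O(d\log^4(\kappa N)))$ with probability at least $1-1/N$.

*Proof:* Appendix E. □

## V. RESULTS

### A. COMPARISON IN TERMS OF NUMBER OF MEASUREMENTS

The comparison is analytical; no simulations are reported. Table 2 omits logarithmic factors and treats $\delta>0$ as fixed.

**TABLE 2. Exact recovery of $X$ with unknown $A$ and arbitrary supports.**

| Guarantee | Amplitudes | Measurements | Computation |
|---|---|---|---|
| [1, Theorem 3] | arbitrary | up to $Lr$ | nonconvex program |
| Mixed norm [4] | arbitrary | up to $Lr$ | polynomial |
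| Corollary 1 | independent, e.g. Laplace | $L^\delta(r\sqrt L+\Delta L)$ | polynomial |
| Theorem 2 | independent, centered, bounded density and range | $(rL)^\delta r\sqrt L+L$ | polynomial |
| Theorem 3 | polynomial dynamic range | $Lr/d$ | $\exp(d\operatorname{polylog}N)$ |

The new bounds are smaller when the joint support is large. Suppose that half of each support is private and the other halves overlap arbitrarily, with $N$ polynomial in $r$. For $L=\sqrt r$, Corollary 1 lowers the count from order $r^{3/2}$ to $r^{5/4+\delta}$. For $L=r$, Theorem 2 lowers it from order $r^2$ to $r^{3/2+\delta}$.

### B. A LIMIT FOR LOW-DEGREE POLYNOMIALS

The low-degree method [14], applied to sparse canonical correlation in [15], gives evidence that the term $r\sqrt L$ is needed.

Under $\mathbb P$, draw uniformly random disjoint supports of size $r$ and independent amplitudes uniform on $[-2,-1]\cup[1,2]$. Normalize the columns to obtain $\bar S$, and set $Y=\Phi\bar SO$ with $O$ a uniformly random orthogonal matrix. This model satisfies the amplitude assumptions of Corollary 1 and Theorem 2. Under $\mathbb Q$, let $Y$ be standard Gaussian and independent of $\Phi$.

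*Proposition 1:* Let $N\ge(rL)^2$, $0<\eta\le1/60$, $1\le D\le\eta r$ and $L\le M\le\eta r\sqrt{L/D}$. Every polynomial $f(\Phi,Y)$ of degree at most $D$ satisfies

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le180\,\eta\operatorname{Var}_{\mathbb Q}f.$$

*Proof:* Appendix F. □

An exact recovery method distinguishes $\mathbb P$ from $\mathbb Q$ by predicting one withheld row of $Y$. The proposition concerns polynomial tests only and is not a lower bound against all algorithms.

## VI. CONCLUSION

With noiseless Gaussian measurements and separated or suitably random amplitudes, the size of the joint support is not a barrier to polynomial-time recovery, however the supports overlap. Two cases remain open. For completely arbitrary amplitudes, our saving requires more than polynomial time. For Laplace or Gaussian amplitudes, the term $\Delta L$ leaves Corollary 1 with no gain when $\Delta\ge r$.

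## APPENDIX A: PROOF OF LEMMA 1

There are at most $N^2$ nonzero entries. With probability at least $1-3N^{-2}$, all their magnitudes lie in $[N^{-4},K]$.

Fix $i$, write $s=s_i$, and condition on the other columns. Let $F$ be those columns restricted to $B_i$, with rows $F_k$. Its rank is less than $\Delta$. For an integer $\nu\ge1$ put $\varepsilon=\nu/(12r)$. Suppose that some $w$ satisfies $|s(k)-F_kw|\le\varepsilon$ on a set $E$ of size at least $\nu+\Delta$.

The vectors $F_Ew$ satisfying these inequalities form a nonempty polytope in the column space of $F_E$. Choose $w$ to give a vertex. Then there are signs $\sigma_j$ and a set $\Omega\subseteq E$, indexing a basis of the rows of $F_E$, with $F_jw=s(j)+\sigma_j\varepsilon$ for $j\in\Omega$. These equations determine $F_kw$ for every row in the span of $F_\Omega$.

There are at most $(2r+1)^\Delta$ choices of $(\Omega,\sigma)$. Fix one and condition on $s|_\Omega$. For the rows $k\notin\Omega$ in that span, the events $|s(k)-F_kw|\le\varepsilon$ are independent and have probability at most $2\varepsilon$. At least $\nu$ of them occur with probability at most

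$$\binom r\nu(2\varepsilon)^\nu\le(e/6)^\nu\le2^{-\nu}.$$

Sum over $(\Omega,\sigma)$, over $i$, and over $\nu\ge\nu_0=\lceil\Delta\log(2r+1)+4\log N\rceil$. The total is at most $2N^{-3}$.

Outside these events, for any $\varepsilon>0$ take $\nu=\max\{\nu_0,\lceil12rK\varepsilon\rceil\}$. The left side of (2) is then at most $\nu_0+\Delta+12rK\varepsilon\le\max\{2(\nu_0+\Delta),24Kr\varepsilon\}$. □

## APPENDIX B: PROOF OF LEMMA 2

We use two standard bounds [16, Corollaries 5.17 and 5.35].

- An average of $\nu$ independent centered variables of subexponential norm at most $b$ exceeds $\varepsilon b$ in magnitude, for $\varepsilon\le1$, with probability at most $2e^{-\nu\varepsilon^2/C}$.
- The singular values of a $\nu\times L$ standard Gaussian matrix lie within $\sqrt L+u$ of $\sqrt\nu$ with probability at least $1-2e^{-u^2/2}$.

Reduce a block by a fixed $T$, and put $\nu=m-|T|\ge m/2$. By rotation invariance, $\Psi^T\Psi$ is distributed as $\Gamma^T\Gamma/\nu$, where $\Gamma$ is a $\nu\times N$ Gaussian matrix with the columns in $T$ set to zero. For fixed $x$, the first bound gives, with probability at least $1-N^{-6}$,

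$$|(\Psi^T\Psi x-x)(j)|\le\frac{\|x|_{T^c}\|_2}{8\sqrt q}\qquad\text{for all }j\notin T. \tag{14}$$

Apply this to an orthonormal basis of $V|_{T^c}$. By Cauchy–Schwarz, (14) then holds for all $x\in V$ with $1/\sqrt q$ replaced by $\sqrt\tau$. The second bound gives (4). These two uniform statements fail with probability at most $2N^{-5}$.

The set $T_\ell$ is independent of block $2\ell$, so the uniform statements apply to that block. The set $T_\ell$ and the chosen probes are independent of block $2\ell+1$, so (14) applies there to each $x=Xc$. Since $J,t_\ell\le N$, all these statements hold, in every round that the branch reaches, with probability at least $1-3N^{-4}$. Assume this event.

Inequality (5) follows from (4) and the definition of $G_\ell$. For $j\notin T_a$ and any $c$,

$$|(v_{a,j}-x^j)^Tc|\le\tfrac18\sqrt\tau\,\|(Xc)|_{T_a^c}\|_2\le\tfrac14\sqrt\tau\,\beta^{-a/2}(c^TG_\ell c)^{1/2},$$

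which proves (6). If $k\notin T_{\ell+1}$, then $k\notin H_\ell$, so $\beta^{\ell/2}|x^k|_\ell\le\frac54\sqrt\tau$. This proves (7).

For (8), put $x=Xc$. One of the $q$ indices of largest estimated magnitude, say $k'$, has $|x(k')|\le\|x|_{T_\ell^c}\|_2/\sqrt q$. The estimate at an unselected index is no larger than at $k'$. Applying (14) at both indices gives (8).

Finally, each $j\in H_\ell$ has $\beta^\ell|x^j|_\ell^2\ge9\tau/16$ by (6), while (5) gives $\sum_{j\notin T_\ell}\beta^\ell|x^j|_\ell^2\le2L$. Hence $|H_\ell|\le4q$, and round $\ell$ adds at most $(4+2t_\ell)q$ indices. By (3), the branch survives. □

## APPENDIX C: PROOF OF THEOREM 1

Set $n=1$ and

$$\beta=4L^{1/t},\qquad q=\lceil10\beta(\gamma tr\sqrt L+hL)\rceil,\qquad \ell_0=\lceil\log_\beta(1/\tau)\rceil,$$

$$\ell_1=\ell_0+t,\qquad J=\ell_1+1+\lceil\log(4r\kappa^2)\rceil.$$

Use one probe in rounds $\ell_0\le\ell<\ell_1$ and none otherwise. Since $q\le M<N$, we have $J=O(\log(\kappa N))$. Thus (11) supplies the $(2J+1)m$ rows, and the time is $N^{O(t)}$.

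By Remark 3, take $X=S$ with $\|s_i\|_\infty=1$. Fix $i$, and write $s=s_i$ and $r_\ell=|B_i\setminus T_\ell|$. Follow the branch that always uses a probe maximizing $|c(i)|$, and assume the event of Lemma 2.

*Step 1: the probes capture most of the support.* Put $\rho_\ell=r\beta^{(\ell_0-\ell)/2}$. We claim that, for $\ell\le\ell_1$, either $r_\ell\le h$ or $r_a\le\rho_a$ for all $a\le\ell$.

This is immediate for $\ell\le\ell_0$, and the first alternative persists once it holds. Suppose the second holds at some $\ell_0\le\ell<\ell_1$. In (10), use $r_a\le r$ for $a\le\ell_0$ and $r_a\le\rho_a$ afterwards. Since $\tau\beta^{\ell_0}\ge1$,

$$W_\ell\le2r+2(t+1)\sqrt{\beta\tau}\,r\beta^{\ell_0/2}\le5t\sqrt{\beta\tau}\,r\beta^{\ell_0/2}.$$

Multiplying (9) by $e_i^TG_\ell^{-1}$ shows that the chosen probe has $|c(i)|\ge1/W_\ell$. It also has $c^TG_\ell c=1$. Write $Xc/c(i)=s-u$ with $u\in U_i$. By (5) and (8), every $k\notin T_{\ell+1}$ satisfies

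$$|s(k)-u(k)|\le\frac{2\beta^{-\ell/2}W_\ell}{\sqrt q}\le\frac{10t\beta\sqrt L}{q}\rho_{\ell+1}\le\frac{\rho_{\ell+1}}{\gamma r}.$$

Condition (2) holds for all $u\in U_i$, including this data-dependent one. It gives $r_{\ell+1}\le\max\{h,\rho_{\ell+1}\}$ and proves the claim.

Therefore $r_{\ell_1}\le h':=\max\{h,r/\sqrt L\}$, and the choice of $q$ gives $\tau h'\le1/40$.

*Step 2: the leverage test captures the rest.* Put $g_\ell=\beta^{-\ell}e_i^TG_\ell e_i$. By (4), $g_\ell\le3r$. Cauchy–Schwarz and (7) give

$$s(k)^2\le|x^k|_\ell^2\,e_i^TG_\ell e_i\le2\tau g_\ell\qquad(k\notin T_{\ell+1}).$$

For $\ell_1\le\ell\le J-2$, it follows that

$$g_{\ell+1}=g_\ell/\beta+\|\Psi_{\ell+1}s\|_2^2\le(\tfrac14+4\tau h')g_\ell\le g_\ell/2.$$

Hence $s(k)^2\le g_{J-1}<\kappa^{-2}$ for $k\notin T_J$, which means $B_i\subseteq T_J$. A union bound over $i$ and Lemma 4 finish the proof. □

## APPENDIX D: PROOF OF THEOREM 2

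Set $J=n=1$, $\beta=4$, $t_0=p=2t+1$ and $q=\lceil C'_K((rL)^{1/t}r\sqrt L+L\log N)\rceil$, with $C'_K$ large. Then (12) supplies the $3m$ rows. Take $X$ orthonormal and put $\Pi=XX^T$.

*Step 1: properties of a missed row.* Consider a branch whose seeds depend only on $S$, on the event of Lemma 2. By (4), $I/2\preceq G_0\preceq2I$. The probe with seed $j$ is proportional to

$$c_j=G_0^{-1}v_{0,j}=x^j+G_0^{-1}Z_0^T\Psi_0(I-\Pi)e_j.$$

Given $S$, the matrix $\Psi_0(I-\Pi)$ is independent of $Z_0$. Conditionally on $S$ and $Z_0$, the difference $(Xc_j)(k)-\Pi_{jk}$ is therefore centered Gaussian with variance at most $|x^k|_0^2/m$. Except with probability $N^{-4}$, its magnitude is at most $|x^k|_0/(8\sqrt q)$ for all $j,k$.

By (6), $|v_{0,j}|_0\le\sqrt{2\Pi_{jj}}+\sqrt\tau/4$. Together with (5), (7) and (8), this gives, for every seed $j$ and every $k\notin T_1$,

$$\Pi_{kk}\le4\tau,\qquad|\Pi_{jk}|\le\frac{3\sqrt{\Pi_{jj}}+\sqrt\tau}{\sqrt q}. \tag{15}$$

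*Step 2: choice of seeds.* Fix $i$ and condition on the other sources. Let $\Pi'$ project onto $U_i$, and put $s=s_i$ and $z=s-\Pi's$. Then

$$\Pi=\Pi'+zz^T/\|z\|_2^2. \tag{16}$$

Let $R=\{k\in B_i:\Pi'_{kk}\le4\tau\}$. By (15), $B_i\setminus R\subseteq T_1$. If $|R|\le p$, include all of $R$ among the seeds, so that $B_i\subseteq T_1$. Otherwise use the set $\Omega$ of the first $p$ elements of $R$. This set does not depend on the amplitudes of $s$.

For $k\in R$ we have $\sum_j(\Pi'_{kj})^2\le4\tau$. Hoeffding's inequality gives

$$\Pr\{|(\Pi's)(k)|>1/2\}\le2e^{-1/(32K^2\tau)}\le N^{-4}.$$

Except with probability $N^{-2}$ in total over all sources, we thus have $1/2\le|z(k)|\le2K$ on $R$.

*Step 3: cancellation at all seeds is unlikely.* Suppose $k\in R\setminus T_1$. By (15) and (16), $\|z\|_2^2\ge1/(16\tau)$. For $j\in\Omega$ this gives $\Pi_{jj}\le68K^2\tau$, and then $|\Pi_{jk}|\le26K\sqrt L/q$.

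Put $\lambda=-\|z\|_2^2/z(k)$, so that $|\lambda|\le2K^2r$. By (16),

$$|z(j)-\lambda\Pi'_{jk}|\le\varepsilon:=52K^3r\sqrt L/q\qquad(j\in\Omega).$$

Thus $z|_\Omega$ lies in $[-2K,2K]^p$, within sup-distance $\varepsilon$ of the span of the fixed vector $w=(\Pi'_{jk})_{j\in\Omega}$. This region has volume at most $4K(4\varepsilon)^{p-1}$. Indeed, if $j_0$ maximizes $|w(j)|$, every other coordinate is within $2\varepsilon$ of $z(j_0)w(j)/w(j_0)$, read as zero when $w=0$.

Condition also on the entries of $s$ outside $\Omega$. Then $z|_\Omega$ is an affine function of $s|_\Omega$ with determinant

$$\det(I-\Pi'_{\Omega\Omega})\ge1-\operatorname{Tr}\Pi'_{\Omega\Omega}\ge1-4p\tau\ge\tfrac12.$$

Its density is at most $2K^p$. It lies in the region with probability at most $8K^2(4K\varepsilon)^{2t}\le(rL)^{-2}$, by the choice of $q$.

A union bound over the at most $rL$ pairs $(i,k)$, the earlier exceptional events and Lemma 4 finish the proof. □

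## APPENDIX E: PROOF OF THEOREM 3

Set $\beta=4$, $q=\lceil576Lr/d\rceil$, $\ell_0=\lceil\log_4(1/\tau)\rceil$, $J=\ell_0+\lceil\log(2\kappa\sqrt r)\rceil$, $n=dJ^2$ and all $t_\ell=1$. Since $J=O(\log(\kappa N))$, (13) supplies enough rows and the time is as stated.

Take $X=S$ with $\|s_i\|_\infty=1$, fix $s=s_i$, and put $\rho=2^{\ell_0}\sqrt r$. We use Maurey's sampling argument [17]. By (9), $G_\ell e_i/W_\ell$ is a convex combination of the unit vectors $\pm v_{a,j}/|v_{a,j}|_\ell$. The average of $n$ independent draws from this combination has mean squared error at most $1/n$. Hence some multiple $c$ of a probe satisfies

$$(c-e_i)^TG_\ell(c-e_i)\le W_\ell^2/n.$$

Follow the branch using such probes, on the event of Lemma 2. We show by induction that $\|s|_{T_\ell^c}\|_2\le2^{-\ell}\rho$. This holds for $\ell=0$. If it holds up to $\ell<J$, then (10) gives $W_\ell\le4J\sqrt{r\tau}\,\rho$. For $x=Xc$, (5) yields

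$$\|(x-s)|_{T_\ell^c}\|_2\le6\sqrt{r\tau/d}\;2^{-\ell}\rho\le\tfrac14\,2^{-\ell}\rho.$$

Thus $\|x|_{T_\ell^c}\|_2\le\frac54\,2^{-\ell}\rho$. Apply (8) on $B_i\setminus T_{\ell+1}$ and use $q\ge576r$:

$$\|s|_{T_{\ell+1}^c}\|_2\le\Big(\tfrac14+\tfrac{25}{16}\sqrt{r/q}\Big)2^{-\ell}\rho\le2^{-\ell-1}\rho.$$

At $\ell=J$ the bound is below $1/\kappa$, so $B_i\subseteq T_J$. A union bound over $i$ and Lemma 4 finish the proof. □

## APPENDIX F: PROOF OF PROPOSITION 1

Let $\chi_\alpha$ be the orthonormal Hermite polynomials under $\mathbb Q$. By Cauchy–Schwarz, it suffices to bound $\sum_{1\le|\alpha|\le D}(\mathbb E_{\mathbb P}\chi_\alpha)^2$ by $180\eta$.

Since $X^TX=I$, the Hermite generating function, in variables $w=(a_j,b_j)_{j\le M}$, is

$$\sum_\alpha\mathbb E[\chi_\alpha\mid X]\frac{w^\alpha}{\sqrt{\alpha!}}=\exp\Big(\sum_{j=1}^Ma_j^TXb_j\Big).$$

Odd degrees vanish. The monomials on the left are orthonormal under the standard complex Gaussian measure. For an independent copy $X'$ and $|y|<1$, integrating first over $a$ and then over $b$ gives

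$$\mathbb E_{a,b}\exp(y\,a^TXb+\bar a^TX'\bar b)=\det(I-yX^TX')^{-1}.$$

The contribution of degree $2\nu$ is therefore $\mathbb E\zeta_\nu$, where $\zeta_\nu$ is the coefficient of $y^\nu$ in

$$\det(I-yQF)^{-M}=\exp\Big(M\sum_{p\ge1}\frac{y^p}{p}\operatorname{Tr}\big((QF)^p\big)\Big).$$

Here $F=\bar S^T\bar S'$, and $Q$ is an independent uniform orthogonal matrix.

Let $\omega$ be the size of the intersection of the two joint supports, and put $\rho=4\omega/r$. The factorial moments of $\omega$ are at most 1 because $N\ge(rL)^2$. Hence $\mathbb E\omega^\nu\le\nu^\nu$.

The absolute entries of $F$ sum to at most $\rho$, so $|\operatorname{Tr}((QF)^p)|\le\rho^p$. Each entry of $Q$ has $\nu$th absolute moment at most $(2\nu/L)^{\nu/2}$. By Minkowski's inequality, $\xi=\operatorname{Tr}(QF)$ satisfies $\mathbb E_Q|\xi|^\nu\le(\rho\sqrt{2\nu/L})^\nu$.

If $\rho=0$, then $\zeta_\nu=0$. Otherwise, comparison of coefficients gives

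$$|\zeta_\nu|\le y^{-\nu}\exp(M|\xi|y+M\rho^2y^2)\qquad\text{for }0<y\le1/(2\rho).$$

Choose $1/y=\max\{M|\xi|/\nu,\ \rho\sqrt{M/\nu},\ 2\rho\}$. For $2\nu\le D$,

$$\mathbb E|\zeta_\nu|\le(4e^2)^\nu\Big[\Big(\frac{M\sqrt{2\nu/L}}r\Big)^\nu+\Big(\frac{\sqrt{M\nu}}r\Big)^\nu+\Big(\frac{2\nu}r\Big)^\nu\Big]\le3(30\eta)^\nu,$$

where the middle term uses $L\le M$. The sum over $\nu\ge1$ is at most $180\eta$. □

## REFERENCES

[1] S. H. Fouladi and I. Balasingham, "On improving recovery performance in multiple measurement vector having dependency," *IEEE Access*, vol. 7, 2019, doi: 10.1109/ACCESS.2018.2889098.

[2] S. H. Fouladi, S.-E. Chiu, B. D. Rao, and I. Balasingham, "Recovery of independent sparse sources from linear mixtures using sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 66, no. 24, 2018.

[3] M. Golbabaee, S. Arberet, and P. Vandergheynst, "Compressive source separation: Theory and methods for hyperspectral imaging," arXiv:1208.4505.

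[4] M.-J. Lai and Y. Liu, "The null space property for sparse recovery from multiple measurement vectors," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[5] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[6] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," arXiv:1310.1654.

[7] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," arXiv:1804.08603.

[8] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[9] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[10] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

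[11] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544.

[12] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[13] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," arXiv:1907.11635.

[14] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[15] N. Laha and R. Mukherjee, "On support recovery with sparse CCA: Information theoretic and computational limits," arXiv:2108.06463.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
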